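# Distilling the Proof That On-Policy Distillation Has No Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation on trajectories sampled from the student is widely cited as an update that is not the gradient of any loss. The reference for this is Theorem 1 of Czarnecki et al. [1]. We show that the theorem is false as printed, so no proof of it at full strength exists. We then give short proofs of what is true. For arbitrary students and losses, the conclusion holds for all but at most one value of the weight placed on a single trajectory. For tabular distillation no reweighting is needed: whatever the teacher, there is no loss as soon as some action influences where the agent goes next. Neither proof takes a second derivative. We also determine exactly when the distillation update is a gradient, and treat the entropy penalty and other per-step losses.

## 1 Introduction

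Policy distillation trains a student to match the action probabilities of a teacher [2]. Letting the student generate the training states is common in imitation learning [3], in Reinforcement Learning [4] and in language modelling [5]. The sampling distribution then depends on the parameters, but the update ignores this dependence. It is natural to ask whether some other loss has this update as its gradient.

Czarnecki et al. [1] answer in the negative with a general theorem, which continues to be cited for the purpose [6]. Their proof expands the Jacobian of the update with the log-derivative trick and tests it for symmetry. Nota and Thomas [7] use the symmetry test on a two-state example to show that the usual discounted policy gradient update need not be a gradient. Shen et al. [8] apply it to stop-gradient objectives, and Schwab [9] to length-normalised updates. We know of no earlier correction of the theorem in [1], or description of the environments in which its conclusion holds.

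Our contributions are the following. In Section 3.1 we refute the printed theorem and prove a corrected form, for arbitrary students and losses, in a few lines. In Section 3.2 we prove its main consequence, that on-policy distillation has no loss, by comparing the slopes of a would-be loss along two parallel rays. In Section 3.3 we cover the entropy penalty, which is the other application made in [1], and overparameterised students. Table 1 collects the results.

## 2 Preliminaries

We work with an episodic Markov Decision Process (MDP). It has a finite set $\mathcal S$ of non-terminal states, a terminal state $\bot$, a finite action set $\mathcal A$ with $|\mathcal A|\ge2$, an initial distribution $\mu$ on $\mathcal S$, and transition probabilities $T(u|s,a)$. Every stationary policy is assumed to terminate almost surely from every state. States that no policy reaches are discarded.

The teacher is $\pi$ and the student is $\pi_\theta$. A trajectory $\tau$ is a finite sequence of states $\tau_t$ and actions, and $\pi_\theta(\tau)$ is its probability under the student.

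For a policy $\rho$ with state transition matrix $P_\rho$, let $d_\rho(s)$ be the expected number of visits to $s$. The vector $d_\rho=\mu(I-P_\rho)^{-1}$ is a rational function with no poles on the compact set of policies, so it is continuous and bounded. With $d_\rho(\bot)=1$ and $\mu(\bot)=0$, counting arrivals at $u$ gives the standard flow equation [10]

$$
d_\rho(u)=\mu(u)+\sum_{s\in\mathcal S}\sum_{a\in\mathcal A}d_\rho(s)\,\rho(a|s)\,T(u|s,a),\qquad u\in\mathcal S\cup\{\bot\}. \tag{1}
$$

We write $d_\theta$ for $d_{\pi_\theta}$.

The *exit law* of action $a$ at state $s$ is the distribution of the next state given that the agent leaves $s$:

$$
\frac{T(u|s,a)}{1-T(s|s,a)},\qquad u\in\mathcal S\cup\{\bot\},\ u\ne s.
$$

The denominator is positive because every policy terminates. We say that $s$ **steers** if two actions have different exit laws at $s$. If no state steers, actions affect only how long the agent waits in each state.

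Complete proofs are in Appendix A, and none relies on a result of [1].

**Table 1.** When is the on-policy update a gradient?

| Loss | Student | Condition | Gradient? | Result |
|---|---|---|---|---|
| any | any | hypothesis of [1] | possibly | Proposition 1 |
| any, with weight $c$ on $\tau^0$ | any | independent gradients at $\tau^0$ | for at most one $c$ | Theorem 1 |
| cross entropy, any teacher | tabular | a state steers | no | Theorem 2 |
| entropy; KL with a full-support teacher | tabular | a state steers | no | Theorem 3 |
| non-constant per-step losses | tabular | a state steers, no cycles | no | Theorem 3 |

## 3 On-policy updates

The update under study is

$$
g(\theta)=\mathbb E_{\pi_\theta}\big[\nabla_\theta\ell(\tau|\theta)\big]=\sum_\tau\pi_\theta(\tau)\,\nabla_\theta\ell(\tau|\theta), \tag{2}
$$

where $\theta$ ranges over an open subset of $\mathbb R^n$ and the series converges absolutely. We call $g$ a *gradient field* if $g=\nabla F$ for some differentiable $F$. Adding the true gradient of the expected return to $g$ does not change whether this holds.

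### 3.1 Trajectory losses

Theorem 1 of [1] asserts that a differentiable $g$ is never a gradient field, unless scalars $\alpha_\tau$ can be chosen so that

$$
\nabla_\theta\ell(\tau|\theta)=\alpha_\tau\nabla_\theta\pi_\theta(\tau) \tag{3}
$$

almost everywhere. The assertion fails even for the distillation loss.

**Proposition 1.** *There is a distillation problem in which $g$ is a smooth gradient field, although (3) has no solution $\alpha_\tau$ for any $\tau$ and any $\theta$.*

The example has one state and four actions. Since (3) fails at every point, it does not matter how "almost everywhere" is read, or whether $\alpha_\tau$ may depend on $\theta$.

The error in [1] is in the last step. The antisymmetric part of the Jacobian is written as a sum over trajectories, and the sum is taken to vanish only if every term does. But the terms can cancel. Changing the weight of one term destroys such a cancellation, which suggests the correct statement.

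**Theorem 1.** *Let $\pi_\theta(\tau)$ and $\ell(\tau|\theta)$ be continuously differentiable in $\theta$. Suppose that $\nabla_\theta\ell(\tau^0|\theta)$ and $\nabla_\theta\pi_\theta(\tau^0)$ are linearly independent for some trajectory $\tau^0$ at some point $\theta^0$. Let $g_c$ be the update (2) with the loss of $\tau^0$ multiplied by $c$. Then $g_c$ is a gradient field for at most one real $c$.*

So either $g$ is not a gradient field, or an arbitrarily small reweighting of $\tau^0$ makes it cease to be one. The exception cannot be removed, because in Proposition 1 it occurs at $c=1$.

The hypothesis is the failure of (3), with $\alpha_\tau$ allowed to depend on $\theta$, provided that $\nabla_\theta\pi_\theta(\tau)\ne0$ almost everywhere. This proviso holds for tabular softmax students. Appendix B shows that the hypothesis cannot be dropped.

The proof subtracts two updates, which leaves a single trajectory. It then uses the textbook fact that $x\,dy$ is not an exact differential. The same fact underlies the linear dependence criterion in [9, Proposition 5.1].

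### 3.2 Cross entropy

Theorem 1 does not exclude that the distillation loss is itself the exception. To settle this, take the tabular student used in [1],

$$
\pi_\theta(a|s)=\frac{e^{\theta_{s,a}}}{\sum_b e^{\theta_{s,b}}},\qquad\theta\in\mathbb R^{\mathcal S\times\mathcal A},
$$

and a per-step loss $\ell(\tau|\theta)=\sum_t\ell_{\tau_t}(\theta_{\tau_t})$, where $\theta_s$ is the vector of logits at $s$. The block of $g$ belonging to $s$ is then

$$
g_s(\theta)=d_\theta(s)\,\nabla\ell_s(\theta_s). \tag{4}
$$

On-policy distillation uses $\ell_s=-\sum_a\pi(a|s)\log\pi_\theta(a|s)$, for which

$$
g_{s,a}(\theta)=d_\theta(s)\big(\pi_\theta(a|s)-\pi(a|s)\big). \tag{5}
$$

To see that this is not a gradient *in general* takes two lines. Use the two-state MDP of [7], in which one action at the first state leads to the second and every other choice ends the episode. With one logit per state and $\sigma$ the sigmoid,

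$$
g(x,y)=\big(\sigma(x)-p,\ \ \sigma(x)(\sigma(y)-q)\big),
$$

where $p$ and $q$ are the teacher's probabilities. The first component forces any potential to have the form $f(x)+h(y)$. The second component would then be free of $x$, which it is not.

The same conclusion holds in every MDP in which the agent can influence its route.

**Theorem 2.** *If some state steers, then for every teacher the on-policy distillation update (5) is not a gradient field.*

Here is the idea. Send the logit of an action that the teacher uses at $s$ to $-\infty$. Along this ray a potential grows at a limiting rate proportional to the number of visits to $s$. The field is bounded, so parallel rays must have the same limiting rate. The number of visits to $s$ therefore cannot depend on the policy elsewhere, and (1) rules out steering. That a limiting slope does not depend on the starting point is familiar from recession functions in convex analysis [11, Section 8].

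The theorem allows cycles and deterministic teachers. In particular, it covers the fully observable grid worlds of [1] (Appendix B). The same argument identifies all the exceptions.

**Proposition 2.** *The update (5) is a gradient field if and only if both of the following hold:*

1. *no state steers;*
2. *whenever $\pi(a|s)>0$, the probability $T(s|s,b)$ is the same for all $b\ne a$.*

For example, in an MDP without self-loops, on-policy distillation has a loss exactly when the transitions ignore the actions.

### 3.3 Other per-step losses

The ray argument uses the fact that the cross entropy keeps growing as a logit tends to $-\infty$. The entropy penalty [12] is bounded, so it needs a different argument. We return to the symmetry test of [1, 7], but apply it only where one of the two mixed derivatives is plainly zero.

**Theorem 3.** *Let each $\ell_s:\mathbb R^{\mathcal A}\to\mathbb R$ be non-constant and twice continuously differentiable, and suppose that some state steers. Assume that either*

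*(a) each $\ell_s$ has a critical point, or*

*(b) no state can be re-entered after it has been left.*

*Then the update (4) is not a gradient field.*

Case (a) includes the entropy penalty, which is stationary at the uniform policy. It also includes both directions of the KL divergence to a teacher with full support. Case (b) includes generating token sequences of bounded length. Appendix B shows that the conclusion can fail when neither (a) nor (b) holds.

These results extend to students with enough parameters.

**Corollary 1.** *Assume the setting of Theorem 2, or that of Theorem 3 with real-analytic losses. Let the logits be $\theta=\phi(w)$, where $\phi$ is continuously differentiable and its Jacobian has rank $|\mathcal S||\mathcal A|$ at some point. Then the on-policy update for $w$ is not a gradient field.*

## 4 Conclusions

The non-gradient theorem of [1] cannot be proved as printed, because the contributions of different trajectories can cancel. For arbitrary students and losses, it holds up to one exceptional value of one weight. For tabular students, its two applications, to distillation and to the entropy penalty, hold whenever some state steers. The proofs need neither the log-derivative trick nor differentiation under an expectation.

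For students that share parameters across states and fail the rank condition of Corollary 1, we have only Theorem 1. This includes partially observable tasks. An exact criterion in terms of the environment remains open for that setting.

## Appendix A: Proofs

We use the inverse function theorem and, from Theorem 3 onwards, two more facts of calculus. A $C^1$ gradient field has a symmetric Jacobian (Schwarz). A $C^1$ field on $\mathbb R^n$ with a symmetric Jacobian is a gradient field (Poincaré).

**Proof of Proposition 1.** Take one state with four actions, each of which ends the episode, so that a trajectory is an action $a$. Let the student be a softmax, the teacher be $\pi=(\tfrac12,\tfrac12,0,0)$, and $\ell$ be the cross entropy. The loss does not depend on $a$, so $g=\nabla\ell=\pi_\theta-\pi$ is a smooth gradient field.

For $b\ne a$, coordinate $b$ of (3) reads $\pi_\theta(b)-\pi(b)=-\alpha_a\pi_\theta(a)\pi_\theta(b)$, that is,

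$$
\pi(b)=\big(1+\alpha_a\pi_\theta(a)\big)\,\pi_\theta(b).
$$

The three numbers $\pi(b)$ with $b\ne a$ would then be all zero or all non-zero. But they always include both $0$ and $\tfrac12$. ∎

**Proof of Theorem 1.** Put $x(\theta)=\pi_\theta(\tau^0)$ and $y(\theta)=\ell(\tau^0|\theta)$. If $g_c$ and $g_{c'}$ are gradient fields with $c\ne c'$, then so is

$$
\frac{g_c-g_{c'}}{c-c'}=x\,\nabla y.
$$

Call its potential $F$. By the inverse function theorem, $x$ and $y$ are the first two coordinates of a $C^1$ chart that maps a neighbourhood of $\theta^0$ onto a box. In this chart, $\partial F/\partial x=0$ and $\partial F/\partial y=x$. The first equation says that $F$ does not depend on $x$, which contradicts the second. ∎

**Proof of Theorem 2.** Suppose $g=\nabla F$. The field (5) is bounded, so $F$ is Lipschitz.

*Parallel rays.* Fix $(s,a)$ with $\pi(a|s)>0$, and let $e$ be the unit vector of the coordinate $\theta_{s,a}$. As $t\to\infty$, the policy $\pi_{\theta-te}$ tends to the policy $\rho_\theta$ obtained from $\pi_\theta$ by deleting $a$ at $s$ and renormalising. By (5),

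$$
\frac{d}{dt}F(\theta-te)\ \longrightarrow\ \pi(a|s)\,d_{\rho_\theta}(s).
$$

For any $\theta$ and $\theta'$, the difference $F(\theta-te)-F(\theta'-te)$ is bounded in $t$, so its derivative cannot have a non-zero limit. Hence $d_{\rho_\theta}(s)$ does not depend on $\theta$. It is positive, since $\rho_\theta$ has full support away from $s$ and so reaches $s$. The policies $\rho_\theta$ are dense among those that avoid $a$ at $s$. By continuity:

$$
\text{if }\pi(a|s)>0,\text{ then }d_\rho(s)\text{ has the same positive value for all }\rho\text{ with }\rho(a|s)=0. \tag{6}
$$

*Counting arrivals.* At each state choose an action that the teacher uses, and let $\rho$ be a policy that avoids the chosen action at every state. Fix $s$, and let $\rho^b$ agree with $\rho$ except that it plays $b$ at $s$.

By (6), $d_{\rho^b}(u)=d_\rho(u)$ for all $u\ne s$. This also holds trivially for $u=\bot$. Moreover $d_{\rho^b}(s)>0$, because $d_\rho(s)>0$ and reaching $s$ does not depend on what is played there.

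Write (1) for $\rho^b$ at any $u\ne s$. Every term except $d_{\rho^b}(s)\,T(u|s,b)$ is independent of $b$, so this term is too. Dividing it by its sum over $u\ne s$ gives the exit law of $b$, which is therefore independent of $b$. Thus no state steers. ∎

**Proof of Proposition 2.** By Theorem 2 we may assume that no state steers. After consecutive repeats are removed, the sequence of visited states is then a Markov chain whose law does not depend on the policy. Let $n_s>0$ be its expected number of visits to $s$. Each stay at $s$ has geometric length, so

$$
d_\rho(s)=\frac{n_s}{1-\sum_b\rho(b|s)\,T(s|s,b)}. \tag{7}
$$

If $g$ is a gradient field, then (6) and (7), applied to policies that play some $b\ne a$ at $s$, give condition 2.

Conversely, assume condition 2. It suffices to show that each term $d_\theta(s)\nabla_\theta\ell_s$ of $g$ is a gradient field. This is clear if $T(s|s,\cdot)$ is constant, since then $d_\theta(s)$ is constant.

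Otherwise, choose $a$ with $\pi(a|s)>0$ and put $q=\pi_\theta(a|s)$. By (7) and condition 2, $d_\theta(s)$ is a continuous function of $q$. The loss $\ell_s$ is a smooth function of $q$ as well. For two actions this is immediate. For three or more, a second action in the teacher's support would make $T(s|s,\cdot)$ constant by condition 2, so $\ell_s=-\log q$. The term therefore has the form $f(q)\nabla_\theta q$ with $f$ continuous. This is the gradient of an antiderivative of $f$ evaluated at $q$. ∎

**Proof of Theorem 3.** Suppose $g$ is a gradient field, so that its Jacobian is symmetric.

Choose a point $\theta^*$ as follows. In case (a), let $\theta_s^*$ be a boundary point of the set of critical points of $\ell_s$. One exists, and is critical, because that set is closed, non-empty and not the whole space. In case (b), let $\theta_s^*$ be any non-critical point. In both cases $\theta_s^*$ is a limit of non-critical points.

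Fix $(s,a)$ and write $\partial=\partial/\partial\theta_{s,a}$. We claim that $\partial d_\theta(u)=0$ at $\theta^*$ for every $u\ne s$. If $u=\bot$, or if $u$ cannot be reached from $s$, then $d_\theta(u)$ does not involve $\theta_s$.

For any other $u$, the block $g_s$ does not depend on $\theta_u$ on the slice $\theta_s=\theta_s^*$. In case (a) the block vanishes there, and in case (b) the state $s$ cannot be reached from $u$. By symmetry, on this slice,

$$
0=\partial g_u=\partial d_\theta(u)\;\nabla\ell_u(\theta_u).
$$

Letting $\theta\to\theta^*$ within the slice, through non-critical values of $\theta_u$, proves the claim.

Now put $P(u)=\sum_b\pi_\theta(b|s)T(u|s,b)$, so that $\partial P(u)=\pi_\theta(a|s)\big(T(u|s,a)-P(u)\big)$. Apply $\partial$ to (1) at $\theta^*$, for $u\ne s$. By the claim, all that remains is $\partial[d_\theta(s)P(u)]=0$, that is,

$$
T(u|s,a)=\Big(1-\frac{\partial d_\theta(s)}{d_\theta(s)\,\pi_\theta(a|s)}\Big)P(u).
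$$

The factor does not depend on $u$. So every action has the same exit law at $s$, namely $P$ normalised over $u\ne s$. Thus no state steers. ∎

**Proof of Corollary 1.** The update for $w$ is $D\phi(w)^\top g(\phi(w))$. Suppose it equals $\nabla G$. By the rank condition, $\phi$ has a $C^1$ right inverse $\psi$ on some non-empty open set of logits. On that set,

$$
\nabla(G\circ\psi)=(D\phi\,D\psi)^\top g=g,
$$

so the Jacobian of $g$ is symmetric there. Since $g$ is real-analytic, its Jacobian is symmetric everywhere. Hence $g$ is a gradient field, contradicting Theorem 2 or Theorem 3. ∎

## Appendix B: Examples

**Independence is needed in Theorem 1.** Suppose there are finitely many trajectories, and their probabilities $x$ and losses $y$ are $C^2$ on $\mathbb R^n$. If $\nabla x$ and $\nabla y$ are always linearly dependent, then each term $x\nabla y$ of (2) has the symmetric Jacobian $x\nabla^2y+\nabla y\,\nabla x^\top$. The update is then a gradient field for every choice of weights.

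**The grid worlds of [1] steer.** In these MDPs each step ends the episode with probability $0.01$, and the chosen move is replaced by a uniformly random one with probability $0.1$. Let $s$ be a reachable cell with a non-terminal neighbour $u$. The exit law of the move towards $u$ gives $u$ probability at least $0.99\cdot0.925>0.91$. The exit law of any other move gives it probability at most $0.02475/(0.02475+0.01)<0.72$. Hence $s$ steers.

**Steering alone is not enough in Theorem 3.** Take two states, each initial with probability $\tfrac12$. The action *stop* ends the episode. The action *go* moves to the other state with probability $\tfrac12$ and otherwise ends the episode. Both states steer.

With $x=\tfrac12\pi_\theta(\text{go}|1)$ and $y=\tfrac12\pi_\theta(\text{go}|2)$, equation (1) gives

$$
d_\theta(1)=\frac{1+y}{2(1-xy)},\qquad d_\theta(2)=\frac{1+x}{2(1-xy)}.
$$

For the losses $\ell_1=\log(1+x)$ and $\ell_2=\log(1+y)$, which have no critical points, direct differentiation shows that

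$$
g=\nabla_\theta\left[\frac12\log\frac{(1+x)(1+y)}{1-xy}\right].
$$
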